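\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Top}{\operatorname{Top}}

\title{Response Time Bounds for the 3-Phase Task Model with Preemption
Thresholds: A Short Proof and Two Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The 3-phase task model makes multi-core platforms predictable by confining
shared memory accesses to a read phase and a write phase. Preemption
thresholds let such tasks trade blocking against local memory. Thilakasiri and
Becker proposed worst-case response time analyses for this combination under
partitioned fixed-priority scheduling, one for task-priority and one for
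core-priority memory arbitration.

In this paper, we derive response time bounds for both schemes from a single
inequality. When read and execution phases take exactly their stated lengths,
this proves the core-priority analysis as published. Under the same assumption,
it proves the task-priority schedulability test once the inter-core blocking
term of its finishing time equation is replaced. When phases may end early, both
results hold after the possible shortfall is added to the release jitter. Two
small task sets show that neither correction can be omitted. In particular, the
published task-priority test accepts a task set that misses a deadline.
\end{abstract}

\noindent\textbf{Keywords:} 3-phase model, preemption thresholds, response time
analysis

\section{Introduction}

Tasks on different cores of a multi-core processor delay each other when they
access the shared memory. Phased execution models bring these delays under the
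control of the scheduler~\cite{pellizzoni,durrieu}. A 3-phase task loads its
code and data into core-local memory, computes on that copy, and writes back its
results. If a preempted task keeps its data on the core, every nested preemption
costs local memory. Preemption thresholds~\cite{wang} restrict this nesting.

Thilakasiri and Becker~\cite{TB} introduced preemption thresholds to the 3-phase
model. Their main result is a pair of worst-case response time (WCRT) analyses,
one for a task-priority memory-centric scheduler (TPMS) and one for a
core-priority memory-centric scheduler (CPMS). The argument sorts tasks into six
categories and bounds the delays in six lemmas. The bounds are then combined,
separately for each scheduler, by analogy with the single-core analysis. In that
last step, the delay after a job starts is taken to be a bound on the delay up
to its finish minus a bound on the delay up to its start.

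A difference of two upper bounds need not be an upper bound. We therefore
measure every delay from one origin, the beginning of the active period. This
shortens the proof, and it shows where the subtraction is harmless and where it
is not.

The contributions, all for the execution model of Section~\ref{sec:model}, are
as follows:
\begin{itemize}
\item One self-contained WCRT proof for both schedulers
(Theorem~\ref{thm:main}). Three short lemmas give one inequality, which is then
evaluated at three instants. The proof needs no worst-case release scenario and
no order in which to analyze the tasks.
\item A derivation of the results of~\cite{TB} from this theorem
(Corollary~\ref{cor:TB}). With read and execution phases of fixed length, the
CPMS analysis holds unchanged and the TPMS test holds with one term replaced.
Otherwise, the jitter must also be increased.
\item Counterexamples to the uncorrected statements (Section~\ref{sec:eval}).
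The TPMS result is false in its published form, so it is the corrected form that
we prove.
\end{itemize}

\section{Related Work}

Wang and Saksena~\cite{wang} analyzed preemption thresholds on a single core
with one recurrence for the start time of a job and one for its finishing time.
Regehr~\cite{regehr} corrected the set of jobs that must be examined. The
level-$i$ active period is due to Bril et al.~\cite{bril}. That started jobs
form a stack, so that at most one of them blocks, is familiar from these works
and from the Stack Resource Policy~\cite{baker}. We use all of these ideas.

For phased tasks, Schw\"aricke et al.~\cite{schwaricke} analyzed core-priority
arbitration and modeled delayed remote memory phases as release jitter. Arora et
al.~\cite{arora} analyzed task-priority arbitration by comparing the blockings
that the local core can suffer with those that remote cores can cause. The
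closest work is~\cite{TB}, which extends both to preemption thresholds. Our delay
terms are taken from it, as is the observation that a low-priority memory phase
can take the bus from a busy core only during that core's execution phases. We
know of no other proof or correction of the analyses in~\cite{TB}.

Several general techniques also enter the proof. Bertogna and
Cirinei~\cite{bertogna} bounded the workload of a task in a window by means of
its response time, and Lemma~\ref{lem:demand} is a per-phase bound of that kind.
Davis et al.~\cite{davis} account for bus demand over a whole response time,
with response times that depend on each other across cores. Bozhko and
Brandenburg~\cite{bozhko} reduced the busy-window principle to a small abstract
core. Chen et al.~\cite{chen} survey errors caused by jitter terms that are too
small.

What this paper adds is the single accounting argument for both schedulers, the
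charging argument of Lemma~\ref{lem:stall}, and the two corrections. The proof
of Theorem~\ref{thm:main} does not rely on any cited result.

\section{System Model}
\label{sec:model}

We use the model of~\cite{TB}. Each core has a private local memory, and all
cores reach the main memory over one bus. Time is continuous, and the system is
initially empty.

\subsection{Application Model}

There are finitely many sporadic tasks, each bound to one core. Task $\tau_i$
has a minimum inter-arrival time $T_i$, a deadline $D_i\le T_i$, a nominal
priority $P_i$ and a threshold $\theta_i\ge P_i$. Larger numbers mean higher
priority, and priorities need not be distinct. A job is \emph{pending} from its
release up to, but excluding, its completion. It consists of a read, an
execution and a write phase. Their lengths are positive and at most the
\emph{stated lengths} $C_i^r$, $C_i^e$ and $C_i^w$, whose sum is $C_i$.

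Let $\Delta_i\in[0,C_i^r+C_i^e]$ bound the total amount by which the read and
execution phases of one job fall short of their stated lengths. Phases of fixed
length have $\Delta_i=0$, and $\Delta_i=C_i^r+C_i^e$ is always valid.

\subsection{Execution Model}

A job \emph{starts} when its read phase first obtains the bus. Its \emph{active
priority} is $P_i$ until then and $\theta_i$ afterwards. A core with pending jobs
has one \emph{current} job. A job that has begun a memory phase (a read or a
write) stays current until that phase ends. Otherwise, the current job is one of
highest active priority. Ties go to a started job, and the jobs of one task are
served in release order.

The current job \emph{runs} if it is in its execution phase or holds the bus. If
not, it is waiting for the bus and its core is \emph{stalled}. A request that
has not been granted lapses when the job ceases to be current. These two
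conventions are implicit in the proof of Lemma~6 of~\cite{TB}.

The bus serves one job at a time and does not idle while requested. Under
\textbf{TPMS}, a free bus goes to a request of highest nominal priority, which
keeps it for the whole phase. Under \textbf{CPMS}, each core has a memory
priority, and the bus preemptively serves a requesting core of highest memory
priority. Decisions are taken only at releases and phase completions, after all
such events of that instant have been processed.

A job can start only if its nominal priority exceeds the thresholds of all
started pending jobs on its core. We call this the \emph{stack property}. Among
the started pending jobs of a core, only the one that started last can be
current.

\section{Background on the Response Time Analyses}

This section fixes the notation for the delay terms. A half-open interval of
length $t$ contains at most $\eta_j(t)=\lceil t/T_j\rceil$ releases of $\tau_j$.
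An argument $t^+$ denotes the limit from the right, so that
$\eta_j(t^+)=\lfloor t/T_j\rfloor+1$. For a set $A$ of tasks, let
\[
\eta_A(t)=\sum_{\tau_j\in A}\eta_j(t),\qquad
W_A(t)=\sum_{\tau_j\in A}\eta_j(t)\,C_j .
\]
Each task $\tau_q$ has a candidate response time bound $R_q\in[C_q,\infty]$,
which defines a jitter and a job count:
\begin{equation}\label{eq:jitter}
J_q=R_q-C_q+\Delta_q,\qquad \nu_q(t)=\eta_q(t+J_q).
\end{equation}

\begin{definition}[Late job]
The \emph{remaining time} $\rho(t)$ of a job is the total stated length of its
unfinished phases, less the time for which it has run in them. A job of $\tau_q$
released at $r$ is \emph{late} at $t$ if it is pending and $t+\rho(t)>r+R_q$.
\end{definition}

A pending job has $\rho(t)>0$. Hence a job that is never late completes by
$r+R_q$.

\subsection{Task Categorization}

Fix a task $\tau_i$. Tasks on its core are \emph{local}, and all others are
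\emph{remote}. Two classes of local tasks $\tau_j\ne\tau_i$ can interfere with
it:
\begin{itemize}
\item $E$ contains those with $P_j>\theta_i$, which can preempt $\tau_i$.
\item $N$ contains those with $P_i\le P_j\le\theta_i$, which cannot.
\end{itemize}
Let $H=\{\tau_i\}\cup N\cup E$. Give each local task $\tau_j\notin H$ the weight
$C_j$ if $\theta_j\ge P_i$, and the weight $\max(C_j^r,C_j^w)$ otherwise. Let $B$
be the largest weight, or $0$ if there is none. Let $\delta\le P_i$ be the least
nominal priority of a local task with threshold at least $P_i$.

Under TPMS, a remote task $\tau_q$ is \emph{high} if $P_q\ge\delta$ and
\emph{low} otherwise. Under CPMS, it is high if the memory priority of its core
is at least that of the local core, and no task is low. The list $M(t)$ holds
$\nu_q(t)$ copies of each of $C_q^r$ and $C_q^w$ for every low task $\tau_q$. Let
$\Top_n(t)$ be the sum of its $n$ largest entries, or of all entries if there are
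fewer. Define
\begin{equation}\label{eq:X}
G(t)=\sum_{\tau_q\text{ high}}\nu_q(t)\,(C_q^r+C_q^w),\qquad
X(n,t)=G(t)+\Top_{2n}(t).
\end{equation}
The function $X$ is non-decreasing in both arguments.

\section{Response Time Analysis for Task-Priority and Core-Priority Based
Memory-Centric Scheduling}
\label{sec:rta}

This section gives conditions under which no job is ever late. We examine a
schedule with a late job, bound its delays in Section~\ref{sec:delays}, and reach
a contradiction in Section~\ref{sec:wcrt}.

Let $z$ be the first instant at which some job runs while late. A first such
instant exists if any does, because $t+\rho(t)$ is constant between events for a
running job. If there is none, let $z$ be any instant at which a job is late. In
both cases a job $j^*$ is late at $z$, and \emph{no job runs while late before
$z$}. Let $\tau_i$ be the task of $j^*$ and $r^*$ its release time. Since
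$R_i\ge C_i$, we have $r^*<z$.

Two kinds of jobs cannot be current up to time $z$: the jobs of $\tau_i$ that
follow $j^*$, and the jobs of $N$ released after $j^*$ starts. Call all other jobs
of $H$ \emph{relevant}. Place the origin $0$ at the last instant up to $z$ at
which no relevant job released strictly earlier is pending. Then $0\le r^*$, and
\begin{equation}\label{eq:busy}
\text{for every $t\in(0,z]$, a relevant job released in $[0,t)$ is pending at $t$.}
\end{equation}
In particular, a relevant job is released at $0$, and the local core has a
current job throughout $[0,z]$. Below, $t\in(0,z]$, and $n(t)$ is the number of
relevant jobs released in $[0,t)$.

\subsection{Bounding Interference and Blocking}
\label{sec:delays}

\subsubsection{Bounding Intra-Core Blocking}

\begin{lemma}\label{lem:block}
At most one local job that is not relevant, the \emph{blocker}, is current during
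$[0,z]$. It started before $0$ and runs for at most $B$ in $[0,z]$. Under TPMS,
every local job that waits for the bus in $[0,z]$ has nominal priority at least
$\delta$.
\end{lemma}

\begin{proof}
The local jobs that started before $0$ and are pending at $0$ lie outside $H$. Let
$b$ be the one that started last, if there is one. Every other local job outside
$H$ has active priority below $P_i$, either because it has not started or by the
stack property. It is not inside a memory phase, so it cannot become current
while a relevant job is pending.

If $\theta_b\ge P_i$, then $b$ runs for at most $C_b\le B$, and $P_b\ge\delta$. If
$\theta_b<P_i$, then $b$ is current only to finish a memory phase begun before
$0$. It runs for at most $B$ and, under TPMS, does not wait. Relevant jobs have
nominal priority at least $P_i\ge\delta$.
\end{proof}

\subsubsection{Bounding Remote Memory Demand}

\begin{lemma}\label{lem:demand}
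Consider the read or the write phase of a task $\tau_q$, with stated length $c$.
Any $m$ instances of this phase together run for at most
$\min(m,\nu_q(t))\,c$ in $[0,t)$.
\end{lemma}

\begin{proof}
Call $x=C_q-\rho$ the \emph{position} of a job. Suppose that a job released at $r$
runs at position $x$ at a time $u\in[0,t)$. It has already run for at least
$x-\Delta_q$, and it is not late, so
\[
r+x-\Delta_q\;\le\;u\;\le\;r+x+R_q-C_q .
\]
For fixed $x$, this confines $r$ to a half-open interval of length $t+J_q$. Hence
at most $\min(m,\nu_q(t))$ of the instances run at position $x$ during $[0,t)$.
Integrate over the positions of the phase, which form an interval of length $c$.
\end{proof}

\subsubsection{Bounding Inter-Core Interference and Blocking}

\begin{lemma}\label{lem:stall}
The local core is stalled for at most $X(n(t),t)$ in $[0,t)$.
\end{lemma}

\begin{proof}
During a stall, a high or a low task holds the bus. By Lemma~\ref{lem:demand},
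high tasks account for at most $G(t)$, which settles CPMS. For TPMS, it suffices
to show that at most $2n(t)$ phase instances of low tasks stall the core. By
Lemma~\ref{lem:demand}, their total is then bounded by a sum of at most $2n(t)$
entries of $M(t)$.

Take such an instance, and let $u$ be the first instant in $[0,t)$ at which it
stalls the core. Charge it to the local job that is current at $u$. Different
instances have different $u$. By Lemma~\ref{lem:block}, the instance cannot win
the bus against the local request, so it began before $u$. If $u>0$, the local
core was therefore in an execution phase just before $u$. The charged job has
then either finished that phase at $u$, or been released at $u$ and displaced the
executing job.

Thus a relevant job is charged at most twice: at its release, if it becomes
current at once, and at the end of its execution phase. The blocker is charged
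at most once: at the end of its execution phase, or at $0$ if that phase ended
earlier. If the blocker is charged at $u$, it is current without being inside a
memory phase. A relevant job pending at $u$ then has nominal priority at most the
blocker's threshold. That job was not current at its release, so it is charged
at most once. In either case there are at most $2n(t)$ charges.
\end{proof}

\subsection{Bounding the WCRT}
\label{sec:wcrt}

\begin{theorem}\label{thm:main}
Consider TPMS or CPMS in the model of Section~\ref{sec:model}, with the
jitter~\eqref{eq:jitter}. Suppose that for every task $\tau_i$ with $R_i<\infty$
there is an $L>0$ with
\begin{equation}\label{eq:L}
L\ge B+W_H(L)+X\bigl(\eta_H(L),L\bigr),
\end{equation}
and that for each $k=1,\dots,\eta_i(L)$ there are $s\ge0$ and
$0<f\le R_i+(k-1)T_i$ with
\begin{align}
s&\ge B+(k-1)C_i+W_{N\cup E}(s^+)+X\bigl(\eta_H(s^+),s^+\bigr),\label{eq:s}\\
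f&\ge B+kC_i+W_N(s^+)+W_E(f)
      +X\bigl(\eta_N(s^+)+\eta_E(f)+\eta_i(f),\,f\bigr).\label{eq:f}
\end{align}
Then the WCRT of every task $\tau_i$ is at most $R_i$.
\end{theorem}

\begin{proof}
Suppose that some job is late, and choose $z$, $j^*$ and the origin as above. For
$t\in(0,z]$, consider the relevant jobs released in $[0,t)$. Let $V(t)$ be their
total stated length and $U(t)$ their total remaining time at $t$. They run for at
most $V(t)-U(t)$ before $t$, and $U(t)>0$ by~\eqref{eq:busy}. At every other
instant of $[0,t)$, the blocker runs or the core is stalled.
Lemmas~\ref{lem:block} and~\ref{lem:stall} give
\begin{equation}\label{eq:key}
t+U(t)\;\le\;B+V(t)+X(n(t),t). \tag{$*$}
\end{equation}

\emph{Active period.} If $L\le z$, then \eqref{eq:key} at $t=L$
and~\eqref{eq:L} give $L+U(L)\le L$, which is impossible. Hence $r^*<L$. So $j^*$
is the $k$-th job of $\tau_i$ released from time $0$ on, where $k\le\eta_i(L)$ and
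$r^*\ge(k-1)T_i$. Take $s$ and $f$ for this $k$.

\emph{Start time.} Suppose that a relevant job of $N$ is released at some
$v\in(s,z)$. Then $j^*$ has not started before $v$. Apply~\eqref{eq:key} with $t<v$
slightly above $s$. The job $j^*$ contributes equally to $U(t)$ and $V(t)$, so
$\tau_i$ contributes at most $(k-1)C_i$ to $V(t)-U(t)$. Now~\eqref{eq:s} gives
$t\le s$, which is impossible. Hence each $\tau_j\in N$ releases at most
$\eta_j(s^+)$ relevant jobs in $[0,z)$.

\emph{End time.} Let $t=\min(z,f)$. In $[0,t)$, task $\tau_i$ releases at most
$\min(k,\eta_i(f))$ relevant jobs, and each $\tau_j\in E$ releases at most
$\eta_j(f)$. With the count for $N$, \eqref{eq:key} and~\eqref{eq:f} give
$t+U(t)\le f$. Thus $t<f$, so $t=z$. The remaining time of $j^*$ satisfies
\[
z+\rho(z)\le z+U(z)\le f\le R_i+(k-1)T_i\le r^*+R_i .
\]
So $j^*$ is not late at $z$, a contradiction.
\end{proof}

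\subsection{Discussion}
\label{sec:discussion}

It remains to compare the theorem with the equations of~\cite{TB}. We number the
jobs of an active period from $1$, as their Equation~10 does.

The analyses of~\cite{TB} use the jitter $R_q-C_q$, which is~\eqref{eq:jitter}
with $\Delta_q=0$. In place of $G$ they use a function $\widehat G$. Under CPMS,
$\widehat G=G$ (their Equation~15). Under TPMS, $\widehat G$ is their Equation~7
plus the first sum of their Equation~6. It counts $\eta_q(t)+1$ jobs instead of
$\nu_q(t)$ for remote tasks with $P_q\ge P_i$. If $R_q\le D_q$ for all tasks, then
$J_q\le T_q$, and so $\widehat G\ge G$.

With $\widehat G$ for $G$, their equations for the active period (8 and 16) and
the start time (10 and 18) are \eqref{eq:L} and~\eqref{eq:s} with equality. For
the end time, write
\[
\alpha=2\eta_N(s^+),\qquad
\beta=2\eta_{E\cup\{\tau_i\}}(s^+),\qquad
\gamma=2\eta_{E\cup\{\tau_i\}}(f).
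\]
Their Equations 11 and 19, in which $E$ is the only interfering local class, read
\[
f=s+C_i+W_E(f)-W_E(s^+)+\widehat G(f)-\widehat G(s^+)
   +\Top_\gamma(f)-\Top_\beta(s^+).
\]
Substituting the equation for $s$ gives
\begin{equation}\label{eq:published}
\begin{split}
f&=B+kC_i+W_N(s^+)+W_E(f)+\widehat G(f)+Y,\\
Y&=\Top_{\alpha+\beta}(s^+)-\Top_\beta(s^+)+\Top_\gamma(f).
\end{split}
\end{equation}
Condition~\eqref{eq:f} has $\Top_{\alpha+\gamma}(f)$ in place of $Y$. Finally,
$R_i$ is taken to be the largest value of $f-(k-1)T_i$ over all $k$.

\begin{corollary}\label{cor:TB}
Assume that $\Delta_q=0$ for all tasks, or else add $\Delta_q$ to each jitter term
of~\cite{TB}.
\begin{enumerate}
\item The values computed by the CPMS analysis of~\cite{TB} are WCRT bounds.
\item In the TPMS analysis of~\cite{TB}, replace $Y$ by
$\Top_{\alpha+\gamma}(f)$. If the resulting values satisfy $R_q\le D_q$ for all
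tasks, they are WCRT bounds and the task set is schedulable. The replacement may
be skipped wherever the computed $f$ satisfies $Y\ge\Top_{\alpha+\gamma}(f)$, and
in particular for every task with $N=\emptyset$.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case $\widehat G\ge G$, and the last term of the equation for $f$ is at
least $\Top_{\alpha+\gamma}(f)$. Indeed, under CPMS every $\Top$ term is zero, and
$N=\emptyset$ gives $\alpha=0$ and $Y=\Top_\gamma(f)$. The case $k=1$ shows
$R_i\ge C_i$. So the computed values satisfy the hypotheses of
Theorem~\ref{thm:main}.
\end{proof}

For example, fully preemptive scheduling with distinct priorities has
$N=\emptyset$ for every task and needs no replacement. Theorem~\ref{thm:main} also
allows the bounds $R_q$ to depend on each other cyclically. The count $\nu_q(t)$
may therefore be used for remote tasks of higher and of lower priority at once,
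whereas the TPMS analysis of~\cite{TB} uses it only for those of lower priority.

\section{Memory Requirement Analysis}

The memory bound of~\cite{TB} follows directly from the stack property. A job
occupies local memory only while it is started and pending. In order of their
starts, these jobs form a preemption chain, in which each nominal priority
exceeds the preceding threshold. The memory in use on a core is thus at most the
largest total footprint of such a chain.

\section{Evaluation of the Uncorrected Bounds}
\label{sec:eval}

This section shows that Corollary~\ref{cor:TB} fails if either correction is
dropped. Both examples use two cores and integer parameters.

\subsection{The End Time under TPMS}

In the following task set, every phase takes exactly its stated length.
\begin{center}
\begin{tabular}{cccccccc}
\hline
Task & Core & $P$ & $\theta$ & $(C^r,C^e,C^w)$ & $T$ & $D$ & Bound from \cite{TB}\\
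\hline
$\tau_1$ & 1 & 4 & 4 & $(1,1,1)$   & 1000 & 1000 & 24\\
$\tau_2$ & 1 & 3 & 3 & $(1,1,1)$   & 1000 & 1000 & 205\\
$\tau_3$ & 1 & 2 & 3 & $(1,157,1)$ & 1000 & 207  & 205\\
$\tau_4$ & 2 & 1 & 1 & $(10,1,10)$ & 100  & 100  & 33\\
\hline
\end{tabular}
\end{center}

Every task has $\eta_i(L)=1$. The published equations give $R_4=21+12=33$, so
$J_4=12$. They also give $R_1=1+3+20=24$ and $R_2=159+6+40=205$. For $\tau_3$ we
have $B=0$, $N=\{\tau_2\}$ and $E=\{\tau_1\}$, so $\alpha=2$ and $\beta=\gamma=4$.
The start time is $s=6+20=26$, and $M(s^+)$ has two entries. Hence
$Y=20-20+40=40$ and $R_3=165+40=205$. The task set is accepted.\footnote{The
index range in Equation~3 of~\cite{TB} can be read as listing one more job per
task than the accompanying proof does. This gives $s=46$ and $Y=40-40+40$ for
$\tau_3$, and the same four bounds.}

Now release $\tau_4$ at $-1$, $99$ and $199$, release $\tau_2$ and $\tau_3$ at $0$,
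and release $\tau_1$ at $100$. The schedule is as follows.
\begin{center}
\begin{tabular}{cccc}
\hline
Job of & Read & Execution & Write\\
\hline
$\tau_4$ & $[-1,9)$    & $[9,10)$                & $[10,20)$\\
$\tau_2$ & $[9,10)$    & $[10,11)$               & $[20,21)$\\
$\tau_3$ & $[21,22)$   & $[22,100)\cup[121,200)$ & $[209,210)$\\
$\tau_4$ & $[99,109)$  & $[109,110)$             & $[110,120)$\\
$\tau_1$ & $[109,110)$ & $[110,111)$             & $[120,121)$\\
$\tau_4$ & $[199,209)$ & $[209,210)$             & $[210,220)$\\
\hline
\end{tabular}
\end{center}
The job of $\tau_3$ completes at $210>D_3$. Its core is stalled by five phases of
$\tau_4$, while $Y$ pays for four. The subtraction of $\Top_\beta(s^+)$ cancels the
two phases that blocked $\tau_2$. The corrected equation gives
$R_3=165+\Top_6(225)=225$ and rejects the task set.

\subsection{Early Completion under CPMS}

Let $\tau_1$, with stated lengths $(1,7,1)$ and $T_1=10$, be alone on the core of
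higher memory priority. Let $\tau_2$, with stated lengths $(3,1,1)$ and $T_2=100$,
be alone on the other core. The published equations give $R_1=9$, a jitter of
zero, and $R_2=5+2=7$.

Release $\tau_1$ at $-8$ and at $2$. Let the execution phase of its second job
take one time unit, and let all other phases take their stated lengths. From
time $0$ on, $\tau_1$ holds the bus in $[0,1)$, $[2,3)$ and $[4,5)$. A job of
$\tau_2$ released at $0$ reads in $[1,2)$, $[3,4)$ and $[5,6)$, and completes at
$8>R_2$. With $\Delta_1=6$, the corrected jitter gives $R_2=9$.

\section{Conclusions and Future Work}

One inequality yields WCRT bounds for 3-phase tasks with preemption thresholds
under both task-priority and core-priority memory arbitration. For read and
execution phases of fixed length, it confirms the core-priority analysis of
Thilakasiri and Becker, and it proves their task-priority test with one term
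corrected. Early completion is covered by a larger jitter. We do not claim that
the corrected bounds are tight, and their effect on the schedulability ratios
reported in~\cite{TB} remains to be measured.

\end{document}
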